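# Noise Injection Is Necessary for Plug-and-Play Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play (PnP) methods reconstruct an image by alternating data-consistency steps with calls to a denoiser. Stochastic variants add noise to the denoiser input and report large gains on severely ill-posed problems. Existing theory links these gains to a smoother objective and to escape from saddle points, which leaves open whether a better deterministic algorithm could do as well. We show that in general none can, even when the prior is smooth and strongly log-concave. For a prior with fixed condition number $\kappa$ in dimension $n$, stochastic PnP comes within a factor $1+\varepsilon$ of the Bayes error using a number of denoiser calls independent of $n$. A deterministic algorithm with the exact denoiser at every noise level needs $e^{\Theta(n)}$ calls to improve on a factor of order $\kappa$. At finite precision the separation also holds on average over measurements: deterministic reconstruction is asymptotically no better than ignoring the data, while stochastic PnP has vanishing relative error.

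## 1 Introduction

Inpainting, super-resolution and accelerated MRI all require estimating image components that the measurements do not determine. Plug-and-play (PnP) methods [1] supply the missing information through a denoiser, and diffusion models now provide denoisers for almost every noise level.

Park et al. [2], building on SNORE [3], introduced stochastic generative PnP (SGPnP). It adds Gaussian noise before each denoiser call, at a level that may differ from the denoiser's conditioning level. With the denoiser held fixed, this improves their box-inpainting results by 1.5 to 6.8 dB. Their analysis shows that the noise smooths the objective and helps avoid strict saddle points.

Neither mechanism shows that randomness is needed. A smoothed objective is still a deterministic object, and negative curvature can be detected with $n+1$ denoiser calls. Annealed deterministic methods have comparable stationarity guarantees and can be competitive in experiments [4]. Could a well-designed deterministic algorithm always replace noise injection?

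We answer this question in the negative. Our contributions are the following.

- **Exponential lower bound with exact denoisers.** On every severely ill-posed operator, a deterministic algorithm with subexponentially many calls can be forced to lose a factor of order $\kappa$ against the Bayes error. It may choose inputs and noise levels adaptively and perform unlimited computation (Theorem 1).
- **Separation in average error.** At finite precision, a deterministic algorithm with $2^n$ calls can be forced to do essentially no better than the prior mean. Access to the gradients of the smoothed objectives does not help (Theorem 2).
- **Matching upper bounds.** The SGPnP update, with a specific decoupling ratio and averaged iterates, attains the Bayes error up to $1+\varepsilon$ at a dimension-free cost. Without injection it attains a factor $O(\kappa)$. The error factor, the exponential rate and the number of random bits in Theorem 1 are therefore all of the right order (Theorem 3 and Corollary 1).

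## 2 Background

**Imaging Inverse Problems.** We observe
$$y=Ax+e,\qquad x\sim p,\qquad e\sim\mathcal N(0,I_m),$$
where $x\in\mathbb R^n$ and $\|A\|\le1$. Intensities are measured in units of the noise level. The risk of a possibly randomized estimate, given $y$, is
$$\mathcal R_y(\hat x)=\mathbb E\big[\|\hat x-x\|^2\mid y\big]=\mathbb E\|\hat x-\mu_y\|^2+\mathrm{mmse}_y ,$$
where $\mu_y=\mathbb E[x\mid y]$ and $\mathrm{mmse}_y=\operatorname{tr}\operatorname{Cov}(x\mid y)$. We write $\operatorname{Var}(p)=\operatorname{tr}\operatorname{Cov}(x)$. Throughout, $w$ denotes a standard Gaussian vector and $\gamma$ its density.

**Denoisers and Smoothed Objectives.** Let $p(x\mid a;\sigma)\propto p(x)e^{-\|x-a\|^2/2\sigma^2}$. Its mean is the MMSE denoiser $\mathsf D_p(a;\sigma)$. The averaged denoiser is
$$\bar{\mathsf D}_p(a;\sigma)=\mathbb E\,\mathsf D_p(a+\sigma w;\sigma).$$
The smoothed regularizer $h_\sigma$ of [2, 3] has gradient $\sigma^{-2}(a-\bar{\mathsf D}_p(a;\sigma))$.

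**Guarantees for PnP.** Existing results give stationarity [2, 3, 4], recovery bounds under contraction conditions [5], or sampling guarantees for Langevin variants [6, 7]. Each concerns a particular algorithm, so none limits what other algorithms can extract from the same denoiser.

**Lower Bounds.** Randomness is known to give an exponential advantage for volumes and centroids of convex bodies presented by a membership oracle [8, 9, 10]. Those proofs change the body away from the queried points. An exact denoiser call integrates over the whole prior, so such a change is generally visible. Indeed, $\mathsf D_p(a;\sigma)$ tends to the centroid of $p$ as $\sigma\to\infty$. Hardness results for diffusion posterior sampling [11, 12] use non-log-concave priors and apply to randomized algorithms as well.

## 3 Proposed Framework

### 3.1 Algorithms with Denoiser Access

**Definition 1.** An *$(N,B)$-algorithm* receives $A$, $y$ and $B$ uniform random bits. It makes at most $N$ adaptive calls $(a,\sigma)\in\mathbb R^n\times(0,\infty)$, receives the exact vectors $\mathsf D_p(a;\sigma)$, and outputs $\hat x$. It is *deterministic* if $B=0$.

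The deterministic case includes PGM, ADMM, HQS and RED with arbitrary schedules, restarts and finite-difference curvature tests.

**Definition 2.** At *precision $\ell$*, the model changes in three ways:

- Each entry of $y$ is rounded to the nearest of $2^\ell$ equally spaced points spanning $[-2^{\ell/2},2^{\ell/2}]$.
- Each call may request either $\mathsf D_p(a;\sigma)$ or $\bar{\mathsf D}_p(a;\sigma)$.
- An answer is *admissible* if it lies within $2^{-\ell}$ of the requested vector.

Internal computation remains unrestricted.

### 3.2 Averaged SGPnP

For the upper bounds we use the SGPnP template of [2] with a gradient data-consistency step, conditioning level $\sigma$ and injection level $\tilde\sigma$:
$$x_{k+1}=\mathsf D_p\big(x_k-\sigma^2A^\top(Ax_k-y)+\tilde\sigma w_k;\ \sigma\big),\qquad \bar x=\frac1K\sum_{k=K+1}^{2K}x_k. \tag{1}$$
The $w_k$ are independent, and both levels are constant. Setting $\tilde\sigma=0$ gives deterministic PnP-PGM.

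## 4 Theoretical Analysis

We first state the two lower bounds and then the matching guarantees for (1). The letters $c,C$ denote positive absolute constants.

**Assumption 1.** The prior belongs to $\mathcal P_\kappa$: it has density proportional to $e^{-V}$, where $V$ is $\kappa^{-1}$-strongly convex and $\nabla V$ is $1$-Lipschitz.

This is a very favorable setting for deterministic PnP. Every denoiser is a contraction. The MAP objective and all its smoothed versions are strongly convex, so there are no saddle points or spurious minima.

### 4.1 Lower bound with exact denoisers

**Assumption 2.** Among the $n$ singular values of $A$, zeros included, at least $d$ are at least $1/2$, and at least $d+1$ are at most $\kappa^{-1/2}$.

Any selection of $m$ pixels or orthonormal transform coefficients satisfies this with $d=\min(m,n-m-1)$. We call $A$ *severely ill-posed* when $d$ is proportional to $n$. The box mask of [2] has $d\approx n/4$.

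**Theorem 1.** *Let $\kappa\ge5$, let $A$ satisfy Assumption 2 with $d\ge C$, and fix any $y$. For every $(N,B)$-algorithm with $N2^B\le e^{cd}$, there is $p\in\mathcal P_\kappa$ such that*
$$\mathcal R_y(\hat x)\ \ge\ c\,\frac dn\,\min(\kappa,n)\ \mathrm{mmse}_y .$$
*This prior also satisfies $\mathcal R_y(A^+y)\le2\kappa n$, where $A^+$ is the pseudoinverse.*

The proof is in Appendix A.1. A denoiser call integrates the prior against an isotropic Gaussian, which factorizes across *every* orthogonal splitting of the space. We choose a splitting that mixes measured and unmeasured directions. Across it, the posterior has exponentially small overlap with every product measure. This leaves room to move the posterior mean while keeping every answer exactly unchanged.

### 4.2 Lower bound on average over measurements

The prior in Theorem 1 may depend on $y$. The next result fixes the prior first and averages over $(x,y)$, as a benchmark would. Finite precision is natural here, since an exact noisy measurement would itself be an unlimited source of random digits.

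**Theorem 2.** *Let $n\ge C$, let $A$ keep any $m$ of the $n$ pixels, and suppose $C\log n\le\ell\le c\sqrt m$ and $m\ell\le n$. For every $(2^n,n)$-algorithm at precision $\ell$, there are a prior $p\in\mathcal P_{2n^8}$ and admissible answers such that*
$$\mathbb E\|\hat x-x\|^2\ \ge\ (1-C/n)\operatorname{Var}(p).$$
*For the same prior, the same rounded measurements and any admissible answers, iteration (1) with $\tilde\sigma=\sqrt2\sigma$ and at most $n^C$ calls achieves*
$$\mathbb E\|\bar x-x\|^2\ \le\ C\,\frac{\ell^2}{m}\operatorname{Var}(p).$$

The proof is in Appendix A.3. For $\ell\asymp\log n$ and $m\asymp n/\log n$, the two errors differ by a factor of order $n/\log^3n$.

In the construction, the missing region contains a dominant feature and a high-dimensional texture. The texture determines how the feature depends on the observed pixels. High-noise calls cannot resolve this dependence, and low-noise calls reveal it only for textures near the input. A successful algorithm must therefore visit a typical texture.

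Standard deterministic PnP methods started at $A^\top y$ never leave zero texture. One fixed pair of priors therefore serves for all of them, whatever the number of iterations (Remark 1).

### 4.3 Matching upper bounds

**Theorem 3.** *Under Assumption 1, let $0<\sigma\le1$ and $\tilde\sigma\ge0$, and put $\Delta=|\tilde\sigma/\sigma-\sqrt2|+3\sigma^2$. For every $A$, $y$ and $x_0$, iteration (1) satisfies*
$$\mathcal R_y(\bar x)\le\Big(1+2\kappa\Delta^2+\frac{4\kappa^2\tilde\sigma^2}{K\sigma^4}\Big)\mathrm{mmse}_y+e^{-K\sigma^2/\kappa}\,\mathcal R_y(x_0).$$
*Denoiser errors of norm at most $\delta$ change $\bar x$ by at most $2\kappa\delta/\sigma^2$.*

The proof is in Appendix A.2. For $0<\varepsilon\le1$, take $\tilde\sigma=\sqrt2\sigma$ and $\sigma^4=\varepsilon/(54\kappa)$. The risk is then at most $(1+\varepsilon)\mathrm{mmse}_y$ for
$$K=O\Big(\kappa^{5/2}\varepsilon^{-3/2}+\kappa^{3/2}\varepsilon^{-1/2}\log\frac{\mathcal R_y(x_0)}{\mathrm{mmse}_y}\Big).$$
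In the notation of [2], this is the decoupled ratio $r=1/\sqrt2$.

**Corollary 1.** *Fix $\kappa\ge5$, $\theta>0$ and $\Gamma>1$, and let $n\to\infty$. Suppose Assumption 2 holds with $d\ge\theta n$. Consider guaranteeing $\mathcal R_y(\hat x)\le\Gamma\,\mathrm{mmse}_y$ for all $p\in\mathcal P_\kappa$ with $\mathcal R_y(A^+y)\le2\kappa n$.*

1. *If $\Gamma\ge40\kappa$, then $O(1)$ deterministic calls suffice.*
2. *If $\Gamma<c\theta\kappa$, then $e^{\Theta(n)}$ deterministic calls are necessary and sufficient.*
3. *In the latter range, $O(1)$ calls and $O(n)$ random bits suffice, and every algorithm with $e^{o(n)}$ calls needs $\Omega(n)$ random bits.*

## 5 Conclusion

Noise injection gives PnP methods a capability that no deterministic schedule or splitting can reproduce at subexponential cost. The advantage appears in strongly convex problems, and at finite precision it persists against algorithms that can differentiate the smoothed objectives. It therefore goes beyond both saddle escape and smoothing.

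These are oracle results for worst-case priors, and they do not predict the size of the gap on a particular image dataset. Whether the average-case separation also holds with exact denoisers remains open.

## Appendix A Detailed Proofs

We use the following standard facts.

- **(F1)** If $\nu\propto e^{-U}$ with $U$ $\alpha$-strongly convex, then $\operatorname{Var}_\nu f\le\alpha^{-1}\mathbb E_\nu\|\nabla f\|^2$. In particular, $\operatorname{Cov}\nu\preceq\alpha^{-1}I$ [13].
- **(F2)** For $\nu'=\mathcal N(\mu,\sigma^2I)$, we have $W_2^2(\nu,\nu')\le\sigma^4\,\mathbb E_\nu\|\nabla\log(d\nu/d\nu')\|^2$. This combines Talagrand's inequality with the Gaussian log-Sobolev inequality [13].
- **(F3)** If $Z(a)=\int e^{-\|x-a\|^2/2\sigma^2}p(dx)$, differentiation gives $\sigma^2\nabla\log Z=\mathsf D_p-a$ and $\sigma^2\nabla\mathsf D_p=\operatorname{Cov}p(\cdot\mid a;\sigma)$.
- **(F4)** Every finite-dimensional subspace of $L^1(\gamma)$ has a basis $f_i$ with $\|f_i\|_1=1$, and there are functions $|f_j^*|\le1$ with $\int f_if_j^*\,d\gamma=\delta_{ij}$. This is Auerbach's lemma followed by Hahn–Banach [14].
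- **(F5)** If $|f(v)-f(v')|\le\frac L4\|v-v'\|^2$ on a closed set $S\subset\mathbb R^d$, then $f$ has an extension to $\mathbb R^d$ whose gradient is $L$-Lipschitz and vanishes on $S$. This is Wells's extension theorem with zero prescribed gradients [15].

### A.1 Proof of Theorem 1

For $u,v\in\mathbb R^d$, write $s=(u+v)/\sqrt2$ and $s'=(u-v)/\sqrt2$.

**Lemma 1.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $\nu$ be a centered Gaussian law of $(u,v)$ with independent coordinates, where $\operatorname{Var}u_i\in[\frac23,\frac56]$ and $\operatorname{Var}v_i\in[\frac67,1]$. Let $\varrho=\varrho_1(ds)\varrho_2(ds')$, with each factor of mass $M$. For every $t>0$ there is a closed set $E$ such that*
$$\varrho(E^c)\le4Me^{t^2-c_1d},\qquad \nu\{\operatorname{dist}(\cdot,E)<t\}\le2Me^{-c_1d}.$$

*Proof.* Let $\tilde\nu$ and $\tilde\varrho$ be the densities obtained by convolving with $\gamma$. Then $\tilde\varrho$ is still a product in $(s,s')$.

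The function $\sqrt{\tilde\nu(s,s')}$ is the kernel of a tensor product of $d$ integral operators on $L^2(\mathbb R)$, each of Hilbert–Schmidt norm one. None has rank one, because
$$\operatorname{Cov}(s_i,s_i')=\tfrac12(\operatorname{Var}u_i-\operatorname{Var}v_i)\neq0.$$
Each operator norm is therefore less than one. By continuity and compactness of the variance ranges, each is at most $e^{-c_1}$. Hence
$$\int\min(\tilde\nu,\tilde\varrho)\le\int\sqrt{\tilde\nu\tilde\varrho}\le Me^{-c_1d}.$$
With $G_0=\{\tilde\varrho<\tilde\nu\}$, the left side equals $\tilde\varrho(G_0)+\tilde\nu(G_0^c)$.

Define
$$H(\xi)=\mathbb P(\xi+w\in G_0),\qquad G=\{H\ge\tfrac12\},\qquad E=\{\operatorname{dist}(\cdot,G)\ge t\}.$$
Markov's inequality gives $\nu(G^c)\le2\tilde\nu(G_0^c)$. Points of $G$ are at distance at least $t$ from $E$, which proves the second bound.

If $\xi'\notin E$, choose $\xi\in G$ with $\|\xi-\xi'\|<t$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives $\frac14\le H(\xi)^2\le e^{t^2}H(\xi')$. Integrating over $\xi'$ yields $\varrho(E^c)\le4e^{t^2}\tilde\varrho(G_0)$. ∎

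*Proof of Theorem 1.* Every $o(1)$ below is uniform and refers to $d\to\infty$.

**Step 1: A Gaussian reference prior.** Work in the right singular basis of $A$, with the origin at $A^+y$. The likelihood is then proportional to $\exp(-\frac12\sum_i\lambda_i^2x_i^2)$.

Use $d$ coordinates with $\lambda_i\ge\frac12$ for a block $u$. Use $d+1$ coordinates with $\lambda_i\le\kappa^{-1/2}$ for a block $v$ and a scalar $\zeta$. Put
$$z=(u,v,\zeta),\qquad \rho=\sqrt\kappa/2,\qquad P=\operatorname{diag}(I_{2d},\rho).$$
For a density $q$ of $z$, let $p[q]$ be the prior under which these coordinates of $x$ equal $P(z+w)$. The remaining coordinates are independent standard Gaussians, and the denoiser acts on them separately.

Define the gain $g_i$ to be $\lambda_i$ on $u,v$ and $\rho\lambda_i\le\frac12$ on $\zeta$. Integrating out $w$ gives
$$q(z\mid y)\propto q(z)\exp\Big(-\frac12\sum_i\frac{g_i^2}{1+g_i^2}z_i^2\Big),\qquad \mathbb E[x_i\mid z,y]=\frac{(Pz)_i}{1+g_i^2}. \tag{2}$$
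For $q=\gamma$, the posterior law $\nu$ of $(u,v)$ has variances $(1+g_i^2)/(1+2g_i^2)$. Since $\kappa\ge5$, it satisfies the hypotheses of Lemma 1.

**Step 2: Calls are product tests.** Run the algorithm against $p[\gamma]$ for each of its $2^B$ seeds and record all calls. For any $q$, the answer to a call $(a,\sigma)$ is determined by ratios of integrals $\int F\,q$, where
$$F(z)=\mathbb E_w\Big[l\big(P(z+w)\big)\,e^{-\|P(z+w)-a\|^2/2\sigma^2}\Big].$$
Here $a$ is restricted to the selected coordinates, and $l$ is either $1$ or a coordinate in the system $(s,s',\zeta)$.

By isotropy, $F=F_1(s)F_2(s')F_3(\zeta)$ with bounded factors. Let $U\subset L^1(\gamma)$ be the span of all recorded factors $F_1$ and $F_2$. For small $c$ and large $d$,
$$M:=\dim U\le2(d+1)N2^B\le e^{c_1d/2}.$$

Take $f_i,f_i^*$ from (F4). Apply Lemma 1 with
$$\varrho_1=\varrho_2=\sum_i|f_i|\,\gamma,\qquad t=3R,\qquad R^2=c_1d/45,$$
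and let $E$ be the resulting set.

**Step 3: Two priors with exactly the same answers.** Define
$$\phi_\pm(z)=\tfrac14\min\big\{\operatorname{dist}((u,v),E)^2,\ (\zeta\pm R)^2,\ 9R^2\big\},$$
$$r_\pm(s,s',\zeta)=\sum_{i,j}f_i^*(s)f_j^*(s')\iint f_i(b)f_j(b')\big(e^{\phi_\pm(b,b',\zeta)}-1\big)\,\gamma(db)\,\gamma(db'),$$
where $\phi_\pm$ is expressed in the rotated coordinates in the integral. The function $e^{\phi_\pm}-1$ vanishes on $E\times\mathbb R$, so
$$|r_\pm|\le e^{9R^2/4}\varrho(E^c)\le4e^{-c_1d/4}. \tag{3}$$

Since $e^{\phi_\pm}\ge1$, the densities $q_\pm\propto(e^{\phi_\pm}-r_\pm)\gamma$ are positive. By biorthogonality, for each $\zeta$ the function $e^{\phi_\pm}-1-r_\pm$ integrates to zero against every $f_i(s)f_j(s')$. Thus
$$\int F\,(e^{\phi_\pm}-r_\pm)\,d\gamma=\int F\,d\gamma$$
for every recorded $F$. Normalizing constants cancel in the ratios that define the denoiser. By induction on the calls, every seed produces the same transcript and output under $p[\gamma]$, $p[q_+]$ and $p[q_-]$.

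**Step 4: Both priors lie in $\mathcal P_\kappa$.** A squared distance function minus $\|z\|^2$ is concave, and a minimum of concave functions is concave. Hence $\phi_\pm-\|z\|^2/4$ is concave, and $e^{\phi_\pm}\gamma$ is $\frac12$-strongly log-concave.

Under the latter law, (F1) gives $\operatorname{Cov}(z\mid z+w)\preceq\frac23I$. By (3), passing to $q_\pm$ multiplies every such conditional density by at most $1+o(1)$. Therefore $\operatorname{Cov}_{q_\pm}(z\mid z+w)\preceq\frac34I$.

By (F3), the potential of $z+w$ has Hessian $I-\operatorname{Cov}(z\mid z+w)$, which lies between $\frac14I$ and $I$. After scaling by $P$, it lies between $\kappa^{-1}I$ and $I$. Applying (F1) to the posterior before scaling also gives
$$\mathrm{mmse}_y\le4n+\kappa. \tag{4}$$

**Step 5: The posterior means are far apart.** In (2), replace $q_\pm$ by $e^{(\zeta\pm R)^2/4}\gamma$. The resulting posterior is
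$$\nu_\pm=\nu\otimes\mathcal N\Big(\pm\frac R{1+2\alpha},\ \frac2{1+2\alpha}\Big),\qquad \alpha=\frac{g_\zeta^2}{1+g_\zeta^2}\le\frac15 .$$

The ratio $e^{\phi_\pm-(\zeta\pm R)^2/4}$ is at most one. It equals one when $\operatorname{dist}((u,v),E)\ge3R$ and $|\zeta\pm R|\le3R$. By Lemma 1 and a Gaussian tail bound, this event has $\nu_\pm$-probability $1-o(1)$.

Together with (3), this shows that $q_\pm(\cdot\mid y)$ has density at most $1+o(1)$ relative to $\nu_\pm$. Since $\operatorname{Cov}\nu_\pm\preceq2I$, the means of these two laws differ by at most $2$.

By (2), the $\zeta$-coordinates of the two vectors $\mu_y$ therefore have opposite signs. Each has magnitude at least
$$\tfrac45\rho\big(\tfrac57R-2\big)\ge\rho R/2.$$
The output has the same law under both priors, so for one of them
$$\mathbb E\|\hat x-\mu_y\|^2\ge\rho^2R^2/4=c_1\kappa d/720 .$$
Dividing by (4) proves the lower bound.

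Finally, (2) gives $\|\mu_y\|^2\le\rho^2(R+2)^2\le\kappa n$. With (4), this yields $\mathcal R_y(A^+y)\le2\kappa n$. ∎

### A.2 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Write $\mathsf D=\mathsf D_p(\cdot;\sigma)$, $Q=I-\sigma^2A^\top A$ and $b=\sigma^2A^\top y$. By (F1) and (F3), $\mathsf D$ is $L$-Lipschitz, where
$$L=(1+\sigma^2/\kappa)^{-1},\qquad \sum_{j\ge1}L^j=\kappa/\sigma^2.$$

The posterior potential $W$ has a $2$-Lipschitz gradient. Integration by parts gives $\mathbb E\langle x-\mu_y,\nabla W\rangle=n$ and $\mathbb E\|\nabla W\|^2\le2n$. By Cauchy–Schwarz,
$$\mathrm{mmse}_y\ge n/2. \tag{5}$$

**An exact reference chain.** Start from $X_{-1}\sim p(\cdot\mid y)$ and set
$$a_k=b+QX_k+\sigma Q^{1/2}w_k',\qquad X_{k+1}\sim p(\cdot\mid a_k;\sigma),$$
with fresh Gaussians $w_k'$. Suppose $X_k$ has the posterior law. Completing the square shows that its conditional law given $Q^{1/2}X_k+\sigma w_k'$ is $p(\cdot\mid a_k;\sigma)$. Hence every $X_k$ has the posterior law, and $M_k:=\mathsf D(a_{k-1})$ has mean $\mu_y$.

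Under $p(\cdot\mid a;\sigma)$, the mean of $\nabla V$ is $(a-\mathsf D(a))/\sigma^2$. Facts (F2) and (F1) then give
$$W_2^2\big(p(\cdot\mid a;\sigma),\,\mathcal N(\mathsf D(a),\sigma^2I)\big)\le\sigma^4\operatorname{tr}\operatorname{Cov}(\nabla V)\le n\sigma^6 .$$
Using optimal couplings, we may write
$$X_k=M_k+\sigma w_k''+\eta_k.$$
Given the past, $w_k''$ is standard Gaussian, and $\eta_k$ has mean zero and second moment at most $n\sigma^6$.

**Bias.** Drive (1) with $w_k=(w_k'+w_k'')/\sqrt2$. These are independent standard Gaussians. The denoiser input in (1) differs from $a_k$ by $Q(x_k-M_k)+\chi_k$, where
$$\chi_k=(\tilde\sigma-\sqrt2\sigma)w_k+\sigma(I-Q)w_k''+\sigma(I-Q^{1/2})w_k'-Q\eta_k .$$
Given the past, $\chi_k$ has mean zero. Its second moment is at most $n\sigma^2\Delta^2$, because $\|I-Q^{1/2}\|\le\|I-Q\|\le\sigma^2$. Consequently,
$$\mathbb E\|x_{k+1}-M_{k+1}\|^2\le L^2\big(\mathbb E\|x_k-M_k\|^2+n\sigma^2\Delta^2\big).$$
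Jensen's inequality gives $\mathbb E\|x_0-M_0\|^2\le\mathcal R_y(x_0)$. Iterating and averaging, we obtain
$$\|\mathbb E\bar x-\mu_y\|^2\le e^{-K\sigma^2/\kappa}\mathcal R_y(x_0)+n\kappa\Delta^2 .$$

**Variance and stability.** The output $\bar x$ is Lipschitz in each of its $2K$ noise vectors, with constant $\tilde\sigma\kappa/(K\sigma^2)$. Fact (F1) for Gaussian measure gives
$$\operatorname{tr}\operatorname{Cov}\bar x\le\frac{2n\kappa^2\tilde\sigma^2}{K\sigma^4}.$$
Adding the bias and using (5) proves the risk bound. Denoiser errors move each iterate by at most $\delta/(1-L)\le2\kappa\delta/\sigma^2$. ∎

*Proof of Corollary 1.* The lower bounds follow from Theorem 1. For the upper bounds, start at $x_0=A^+y$, so that $\mathcal R_y(x_0)\le4\kappa\,\mathrm{mmse}_y$ by (5). Item 1 follows from Theorem 3 with $\tilde\sigma=0$, $\sigma=1$ and $K\ge2\kappa$.

With $\tilde\sigma=\sqrt2\sigma$, Theorem 3 gives the factor $(1+\Gamma)/2$ using $O(1)$ calls. Now replace each Gaussian coordinate by its conditional mean over one of $2^j$ equiprobable intervals. This uses $j$ bits and has $L^2$ error $\epsilon_j\to0$.

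By the Lipschitz bound above, the output moves by at most $2\tilde\sigma\kappa\sigma^{-2}\epsilon_j\sqrt n$ in $L^2$. By (5), a constant $j$ preserves the factor $\Gamma$, so $O(n)$ bits suffice. Averaging the outputs over all seeds gives a deterministic algorithm with $e^{O(n)}$ calls and no larger risk. ∎

### A.3 Proof of Theorem 2

Set $d=n-m-1$, so that $d\ge\max(m,n/2)$. Write
$$x=(n^2u,\ n^3v,\ n^4\zeta),\qquad z=(u,v,\zeta)\in\mathbb R^m\times\mathbb R^d\times\mathbb R,$$
where the first block is observed. Put $\kappa=2n^8$, $\omega^2=16\ell$ and $\beta=c_2\sqrt m/\ell$, with $c_2$ a small absolute constant. Taking $c\le c_2$ in the theorem ensures $\beta\ge1$.

Let $\psi(t)=\sqrt{1+t^2}$. For a phase function $\alpha:\mathbb R^d\to\mathbb R$, define
$$T_\alpha(u,v)=\frac1{\sqrt m}\sum_{j=1}^m\cos\big(\omega u_j+\alpha(v)\big),\qquad \tilde p_\alpha(z)=\gamma(z)\,e^{-\psi(\beta(\zeta-T_\alpha))}.$$
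Let $p_\alpha$ be the corresponding normalized prior on $x$. Since $|T_\alpha|\le\sqrt m$, any two of the functions $\tilde p_\alpha$ satisfy
$$\tilde p_\alpha/\tilde p_{\alpha'}\le e^{2\beta\sqrt m}\le e^d. \tag{6}$$
The constant phases $0$ and $\pi$ give priors $p_0$ and $p_\pi$ that are mirror images under $\zeta\mapsto-\zeta$. Under both, $v$ is standard Gaussian and independent of $(u,\zeta)$.

**Step 1: Choosing the phase.** Run the algorithm with the exact answers of $p_0$, for every rounded measurement and every seed. This records at most $2^{m\ell}2^n2^n\le2^{6d}$ calls.

For a recorded call $(a,\sigma)$ with $\sigma\le n^2$, let $v_a=n^3a_v/(n^6+\sigma^2)$, where $a_v$ is the second block of $a$. This is the mean of $v$ under $p_0(\cdot\mid a;\sigma)$. Let $H$ be the union of the closed unit balls about these points and the origin.

Put $t=10^{-4}\sqrt d$. By (F5), there is a phase $\alpha$ with
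$$\alpha=0\ \text{ on }H,\qquad \alpha=\pi\ \text{ where }\operatorname{dist}(\cdot,H)\ge t,\qquad \operatorname{Lip}(\nabla\alpha)\le4\pi/t^2 .$$
Its gradient vanishes on both sets, so $\|\nabla\alpha\|\le4\pi/t$ everywhere.

A ball of radius $2t$ has Gaussian measure at most $(2t\sqrt{e/d})^d$. A union bound gives $\gamma\{\alpha\ne\pi\}\le e^{-3d}$. Together with (6), this implies
$$\frac{p_\alpha(u,\zeta)}{p_\pi(u,\zeta)}\in[1-e^{-d},\,1+e^{-d}] \tag{7}$$
for the marginal densities.

**Step 2: Both $p_0$ and $p_\alpha$ lie in $\mathcal P_\kappa$.** Differentiating twice along a unit direction gives, almost everywhere,
$$\|\nabla^2T_\alpha\|\le\frac{2\omega^2}{\sqrt m}+\sqrt m\,\big(2\|\nabla\alpha\|^2+\operatorname{Lip}(\nabla\alpha)\big)\le\frac{C\ell}{\sqrt m},\qquad \|\nabla T_\alpha\|^2\le C\ell .$$
Choose $c_2$ so that $\beta\|\nabla^2T_\alpha\|\le\frac12$. Since $|\psi'|\le1$ and $0\le\psi''\le1$, the Hessian of $-\log\tilde p_\alpha$ lies between $\frac12I$ and $CmI$. In the coordinates $x$, it lies between $\kappa^{-1}I$ and $I$. The same calculation applies to $p_0$.

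By (F1), the first two blocks of $x$ have total variance at most $2n^7$. The potential's gradient at the origin is polynomially bounded, so the fourth moments of $x$ are also polynomial in $n$.

**Step 3: The recorded answers are admissible for $p_\alpha$.** Fix a recorded call $(a,\sigma)$ and define
$$\Lambda(a')=\log\frac{\int e^{-\|x-a'\|^2/2\sigma^2}\,\tilde p_\alpha(z)\,dz}{\int e^{-\|x-a'\|^2/2\sigma^2}\,\tilde p_0(z)\,dz},\qquad \epsilon=7me^{-4\ell}.$$

*High noise, $\sigma>n^2$.* The Gaussian factors in $u$ combine into a Gaussian with independent coordinates of variance at least $\frac12$. By its Fourier series, each $\omega u_j\bmod2\pi$ has density within $1\pm3e^{-\omega^2/4}$ times the uniform density.

For fixed $(v,\zeta)$, the remaining factor is positive and periodic in $\omega u$. Its uniform average does not depend on the shift $\alpha(v)$. Hence $|\Lambda(a')|\le\epsilon$ for every $a'$.

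*Low noise, $\sigma\le n^2$.* Let $\|a'-a\|\le\sigma n/2$. Under $p_0(\cdot\mid a';\sigma)$, the block $v$ is Gaussian. Its mean is within $\frac12$ of $v_a$, and its coordinate variance is at most $n^{-2}$. It therefore lies outside $H$ with probability at most $e^{-3d}$.

On $H$ we have $\tilde p_\alpha=\tilde p_0$. By (6), $|e^{\Lambda(a')}-1|\le e^{-2d}$, so again $|\Lambda(a')|\le\epsilon$.

*From integrals to denoisers.* Put $\tau^2=\min(\sigma^2,\kappa)$ and $\Phi(\xi)=\Lambda(a'+\sigma^2\xi/\tau)$. By (F1) and (F3),
$$\tau\nabla\Phi(0)=\mathsf D_{p_\alpha}(a';\sigma)-\mathsf D_{p_0}(a';\sigma),\qquad \|\nabla^2\Phi\|\le1.$$
If $|\Phi|\le\epsilon$ on the unit ball, Taylor's formula with step $\sqrt\epsilon$ gives $\|\nabla\Phi(0)\|\le3\sqrt\epsilon$. The denoisers therefore differ by at most $3\sqrt{\kappa\epsilon}$. This holds for all $a'$ at high noise, and for $\|a'-a\|\le\sigma n/3$ at low noise.

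Everywhere else, (6) gives $|\Lambda|\le d$. Taylor's formula with step one then bounds the difference by $3d\sqrt\kappa$. Since $\mathbb P(\|w\|>n/3)\le e^{-3d}$, both $\mathsf D$ and $\bar{\mathsf D}$ differ at $(a,\sigma)$ by at most
$$3\sqrt{\kappa\epsilon}+3d\sqrt\kappa\,e^{-3d}\le2^{-\ell},$$
where the last step uses $\ell\ge C\log n$.

For the prior $p_\alpha$, answer the recorded calls as for $p_0$, and answer all other calls exactly. These answers are admissible. The algorithm's output is then the same function of $y$ and the seed under both priors.

**Step 4: The algorithm fails.** Under $p_0$, the law of $(u,\zeta)$ can be obtained as follows. Draw $u\sim\gamma$ and an independent $J$ with density proportional to $e^{-\psi}$. Set $\zeta=T_0(u)+J/\beta$, and reweight by $e^{-\zeta^2/2}$.

Before reweighting, $T_0$ is a normalized sum of independent bounded variables. Its mean is $\sqrt m\,e^{-\omega^2/2}\to0$, and its variance tends to $\frac12$. By the central limit theorem, the two events $\{\pm T_0\in[2,3],\ |J|\le1\}$ have probability bounded below. On them, $\pm\zeta\in[1,4]$.

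The weight is at most one, and its mean is therefore bounded below. It follows that
$$\operatorname{Var}_{p_0}\zeta\ge c,\qquad \mathbb E_{p_0}(\zeta-T_0)^2\le C/\beta^2. \tag{8}$$
Write $S=\mathbb E_{p_0}\zeta^2$. By (7), (8) and Step 2, both priors $p\in\{p_0,p_\alpha\}$ satisfy
$$cn^8\le\operatorname{Var}(p)\le(1+C/n)\,n^8S. \tag{9}$$

Let $n^4\hat\zeta$ be the last coordinate of the common output. Mirror symmetry gives
$$\mathbb E_{p_0}(\hat\zeta-\zeta)^2+\mathbb E_{p_\pi}(\hat\zeta-\zeta)^2=2\,\mathbb E_{p_0}\hat\zeta^2+2S\ge2S .$$
By (7), the error under one of $p_0,p_\alpha$ is at least $(1-e^{-d})n^8S$. With (9), this proves the lower bound.

**Step 5: SGPnP succeeds.** The function $T_0$ is $\omega$-Lipschitz, and $y/n^2=u+e/n^2$. Estimate $\zeta$ by $T_0(y/n^2)$ under $p_0$, and by $-T_0(y/n^2)$ under $p_\alpha$. Estimate the other blocks by their prior means. Equations (7)–(9) show that, for both priors,
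$$\mathbb E\,\mathrm{mmse}_y\le Cn^8\big(\beta^{-2}+\omega^2m/n^4\big)+2n^7\le C\frac{\ell^2}m\operatorname{Var}(p).$$

Run (1) from $x_0=0$ on the rounded measurement $y'$. There are three further errors.

- *Rounding.* The map $y\mapsto\mu_y$ has Jacobian $\operatorname{Cov}(x\mid y)A^\top$, so it is $\kappa$-Lipschitz by (F1). The fourth-moment bound controls clipping and gives $\mathbb E\|y-y'\|^2\le n^{O(1)}2^{-\ell}$.
- *Iteration.* We have $\mathrm{mmse}_{y'}\le n\kappa$ and $\mathbb E\,\mathcal R_{y'}(0)\le n^{O(1)}$. By Theorem 3, some polynomial $\sigma^{-1}$ and $K$ give $\mathbb E\|\bar x-\mu_{y'}\|^2\le1$ with exact answers.
- *Inexact answers.* These move $\bar x$ by at most $2\kappa\sigma^{-2}2^{-\ell}$.

All exponents here are absolute. For $\ell\ge C\log n$, the first and third errors are therefore at most one. Hence
$$\mathbb E\|\bar x-x\|^2=\mathbb E\,\mathrm{mmse}_y+\mathbb E\|\bar x-\mu_y\|^2\le C\frac{\ell^2}m\operatorname{Var}(p).\qquad∎$$

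**Remark 1.** The denoisers of $p_0$ and the usual data-consistency steps preserve the subspace $\{v=0\}$. Deterministic PGM, ADMM, HQS and RED, started at $A^\top y$ with zero dual variables, make all their calls in this subspace. For them, $H$ can be the single unit ball at the origin. Each such method then fails on one of two fixed priors, with no bound on its iterations and no rounding of $y$.

## Appendix B Prior Work and Distinction of This Paper

The question studied here comes from the comparison of deterministic and stochastic PnP in [2]. The closest conceptual precedent is the separation for convex bodies [8, 9, 10], and building an instance around a recorded transcript is the resisting-oracle method [16]. The spectral estimate in Lemma 1 is related to rank bounds in communication complexity [17]. Liu [18] shows that smoothed-score calls are more informative than gradient calls, so lower bounds for local oracles do not transfer automatically.

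For the upper bound, the update with $\tilde\sigma=\sqrt2\sigma$ is of the proximal Langevin type studied in [7]. The reference chain is a proximal sampler [19] with the Gaussian augmentation that underlies [12]. Theorem 3 supplies the relative-error estimate needed to complete the separation.

| Work | Access to the prior | Conclusion |
|---|---|---|
| [2, 3, 4] | Denoiser | Stationarity or saddle avoidance for specific algorithms |
| [8, 9, 10] | Membership oracle | Randomness helps for volumes and centroids |
| [11, 12] | Denoiser | Hardness for randomized algorithms too, without log-concavity |
| This paper | Denoiser at all noise levels | Exponential advantage of noise injection for strongly log-concave priors |

To our knowledge, Theorems 1 and 2 are the first separations between deterministic and randomized reconstruction with denoiser access. Their new ingredients are the exact cancellation of all denoiser answers across a mixed splitting, and the hidden-phase prior.

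## References

[1] S. V. Venkatakrishnan, C. A. Bouman, B. Wohlberg. Plug-and-play priors for model based reconstruction. *IEEE GlobalSIP*, 2013.

[2] C. Y. Park, E. P. Chandler, Y. Hu, M. T. McCann, C. Garcia-Cardona, B. Wohlberg, U. S. Kamilov. Stochastic generative plug-and-play priors. arXiv:2604.03603, 2026.

[3] M. Renaud, J. Prost, A. Leclaire, N. Papadakis. Plug-and-play image restoration with stochastic denoising regularization. *ICML*, 2024.

[4] S. Hurault. Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393, 2026.

[5] T. Wolf, J. Fadili, J. Guo, R. Y. He. Physics matters in PnP: Recovery guarantees with the MMSE and NN denoisers. arXiv:2607.29525, 2026.

[6] R. Laumont, V. De Bortoli, A. Almansa, J. Delon, A. Durmus, M. Pereyra. Bayesian imaging using plug & play priors: when Langevin meets Tweedie. *SIAM J. Imaging Sci.* 15, 2022.

[7] M. Renaud, V. De Bortoli, A. Leclaire, N. Papadakis. From stability of Langevin diffusion to convergence of proximal MCMC for non-log-concave sampling. Preprint, 2025.

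[8] I. Bárány, Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.* 2, 1987.

[9] M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38, 1991.

[10] L. Rademacher. Approximating the centroid is hard. *SoCG*, 2007.

[11] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

[12] J. Bruna, J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745, 2024.

[13] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[14] J. Lindenstrauss, L. Tzafriri. *Classical Banach Spaces I*. Springer, 1977.

[15] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8, 1973.

[16] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

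[17] K. Mehlhorn, E. M. Schmidt. Las Vegas is better than determinism in VLSI and distributed computing. *STOC*, 1982.

[18] J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.

[19] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
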